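# Testing the diameter of a tree with inexact covariance queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burova, Calvillo, Lugosi and Zwiernik showed that $O((n\log n/D)^2)$ exact covariance queries suffice to test whether the tree of a graphical model has diameter at least $D$. We determine how much of this saving survives when covariances have limited accuracy. If correlations fall below the error level at distance about $r$, then testing either the diameter or the typical distance takes
$$\Theta\Big(\frac{n^2}{r^2}\min\Big\{r,\log\frac Dr\Big\}\Big)$$
queries, for $r\log^2n\le D\le n/20$. In particular, for constant edge correlations and inverse-polynomial accuracy, testing for a linear diameter takes $\Theta(n^2/\log n)$ queries instead of $O(\log^2 n)$. For trees of bounded degree, this is also the cost of recovering the whole tree. The same bound holds when each query is answered from a fresh sample of polynomial size. In contrast, when all queries use one sample, the errors are themselves informative: $O(n\log n)$ entries of the sample covariance matrix determine a tree of arbitrary degree, and testing requires $\Omega(n)$ entries.

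## 1 Introduction

A Gaussian graphical model describes the conditional independences among $n$ variables by a graph. When $n$ is very large, forming the covariance matrix is already too expensive. Lugosi, Truszkowski, Velona and Zwiernik [9] therefore proposed to count the entries of the matrix that an algorithm inspects. They showed that $O(n\log^2n)$ entries determine a tree of bounded degree.

Burova, Calvillo, Lugosi and Zwiernik [1] showed that global features of a tree can be tested at a much lower cost. Their strongest savings concern the diameter and the typical distance. For example, $O(\log^2n)$ queries detect a path of linear length. These tests use exact covariances. The authors remark that noise can be handled by tolerance arguments, under further assumptions such as an upper bound on the diameter, and they do not pursue this.

Such an assumption is a serious restriction when the diameter is the quantity being tested. Correlations decay exponentially along paths, so an inexact oracle sees only up to a certain distance. The existing query-efficient guarantees for noisy oracles, in [9, Section 6] and in Devroye, Lugosi and Zwiernik [4, Section 6], require all pairs of vertices to be within that distance. In phylogenetics it is well known that short distances suffice for reconstruction [3, 5], but the resource counted there is the sample size. Gerbner et al. [6] count the queries needed to find the diameter, but with exact distances in an unweighted tree.

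This paper determines, up to constant factors, the query complexity of both tests when the threshold lies beyond the range of the oracle. The cost no longer decreases with the threshold. With constant edge correlations, polynomial thresholds and bounded degrees, testing is asymptotically cheaper than reconstruction only if the covariances are known to superpolynomial accuracy.

The main difficulty is the logarithmic factor in the lower bound, which is what closes the gap between testing and reconstruction. We borrow from Gu, Li and Xu [7] the idea of exploiting the many balanced edges of a uniform spanning tree. They used it to study connectivity when edge queries are independently corrupted. Our oracle is deterministic, and the algorithm may coordinate its queries as it likes. We therefore hide each edge as a path among decoys, and use a weighted second moment argument in place of their three-phase analysis.

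Section 2 gives the model and the results. Sections 3 and 4 prove the lower and upper bounds for testing. Section 5 treats reconstruction, and Section 6 treats covariances estimated from data.

## 2 Problem setup and main results

Fix $K\ge1$ and $0<\delta<1$. Implicit constants may depend on both, and $n$ is assumed large. Let $T$ be an unknown tree on $V=[n]$ with edge lengths in $[1,K]$ and path metric $d$. For a known $0<\gamma\le1$, which may depend on $n$, the correlation matrix of a Gaussian model on $T$ satisfies
$$|\Sigma_{uv}|=e^{-\gamma d(u,v)}.$$
As in [1], $\ell(u,v)$ is the number of vertices of the path $\overline{uv}$, and
$$\operatorname{diam}(T)=\max_{u,v}\ell(u,v),\qquad \ell_{\rm typ}(T)=\frac1{n^2}\sum_{u,v}\ell(u,v).$$

An *$\eta$-oracle* returns entries of an arbitrary fixed symmetric matrix $\widehat\Sigma$ with $\max_{u,v}|\widehat\Sigma_{uv}-\Sigma_{uv}|\le\eta$. Its *range* is
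$$r=\big\lceil\gamma^{-1}\log(1/\eta)\big\rceil .$$
The oracle may thus return zero for any pair at distance at least $r$. So that individual edges can be resolved, we assume that
$$\eta\le\gamma^2/400\qquad\text{and}\qquad r\ge200K.\tag{1}$$
Procedures may be adaptive and randomized. They must succeed with probability at least $2/3$ for every tree and every $\eta$-oracle. We count queries in the worst case.

### 2.1 Testing the diameter and the typical distance

Given a threshold $D$, consider the hypotheses
$$H_{\rm diam}:\ \operatorname{diam}(T)\ge D,\qquad\qquad H_{\rm typ}:\ \ell_{\rm typ}(T)\ge D.$$
A test must accept when the hypothesis holds. It must reject under the *alternative* that the parameter is less than $(1-\delta)D$.

**Theorem 2.1.** *Let $r\log^2n\le D\le n/20$ and $\lambda=\min\{r,\log(D/r)\}$. For each of $H_{\rm diam}$ and $H_{\rm typ}$:*

*(i) every test makes $\Omega(n^2\lambda/r^2)$ queries, and its queries involve $\Omega(n\lambda/r)$ distinct vertices, even if $T$ is known to have maximum degree at most three and unit edge lengths;*

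*(ii) there is a test that makes $O(n^2\lambda/r^2)$ queries and is valid for trees of any degree.*

If $\operatorname{diam}(T)\le r/(8K)$ is known in advance, then Lemma 4.1 below shows that the diameter test of [1] can be run with an $\eta$-oracle. The trees used in (i) have diameter $O(D)$. Hence the query bound of [1] already fails when this assumption is relaxed by a factor of order $\log^2n$.

### 2.2 Comparison with reconstruction

**Theorem 2.2.** *Fix $\Delta\ge3$ and let $r\le n/\log^2n$. Recovering a tree of maximum degree at most $\Delta$ from an $\eta$-oracle has query complexity $\Theta(n^2/r)$.*

For bounded degrees, the ratio of the cost of testing to that of reconstruction is therefore of order $\min\{1,\log(D/r)/r\}$. If $\gamma$ is constant and $D\ge n^{\Omega(1)}$, this ratio tends to zero if and only if $\eta=n^{-\omega(1)}$.

### 2.3 From oracles to samples

In this subsection $\gamma$ is also fixed, and the data are independent draws from $N(0,\Sigma)$.

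**Corollary 2.3.** *Fix $0<c<1$, and let $n^c\le m\le n^{1/c}$ and $n^c\le D\le n/20$. For each of $H_{\rm diam}$ and $H_{\rm typ}$:*

*(i) if a query $(u,v)$ returns $m$ fresh observations of the variables $u$ and $v$, the query complexity is $\Theta(n^2/\log n)$;*

*(ii) given a single sample of size $m$, every test must read observations of $\Omega(n)$ different variables, even if it chooses them adaptively.*

By (ii), a test needs $\Omega(n)$ entries of the sample covariance matrix. The next theorem shows that this is sharp up to a logarithm, so the distinction between (i) and (ii) is necessary.

**Theorem 2.4.** *There is $C=C(\gamma,K)$ such that, for every $m\ge C\log n$, a tree of arbitrary degree can be recovered with probability $1-o(1)$ from $O(n\log n)$ entries of the sample covariance matrix of $m$ observations.*

With population covariances, recovering trees of degree $\Delta$ takes $\Omega(\Delta n)$ queries [9]. For large degrees, sampling error thus reduces the query complexity. Theorem 2.4 concerns queries only and does not give a subquadratic running time.

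For testing the diameter at $D=n/20$, with fixed $\gamma$ and $m=n^{\Theta(1)}$, the results are as follows.

| Source of the covariances | Number of queries |
|---|---|
| Exact values [1] | $O(\log^2n)$ |
| One sample of size $m$ | $\Omega(n)$ and $O(n\log n)$ |
| A fresh sample of size $m$ per query | $\Theta(n^2/\log n)$ |
| Arbitrary errors of size $m^{-1/2}$ | $\Theta(n^2/\log n)$ |

## 3 The lower bound

In this section all edges have length one. The oracle returns $e^{-\gamma d(u,v)}$ if $d(u,v)<r$ and zero otherwise. This is an $\eta$-oracle, and it reveals exactly $\min\{d(u,v),r\}$.

### 3.1 The construction

To form a *fan* with $j$ legs of length $h$, take a rooted tree with $2j$ vertices, $j$ non-root leaves, a root of degree one, maximum degree at most three, and height at most $\log_2j+2$. Attach to each of these leaves a path of $h$ new vertices, called a *leg*.

Let $1\le s\le r$ be an integer, let $k=4^s$, and let $M$ be a multiple of $k$. We use the following parts, whose vertex labels are known to the algorithm.

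- There are $k$ *blocks*, each a fan with $M/k$ legs of length $r$. The last vertices of these legs are the $M$ *ports*.
- The *rack* is a fan with $M$ legs of length $r+2s$. The last $2s$ vertices of each leg are *hooks*. The root of the rack is joined to the root of block 4.
- There is a set $Z$ of $Ms$ *beads*. Each is a path of $\lceil r/s\rceil$ vertices with a designated first vertex.

The blocks and the rack form the *frame*.

For $j\in\{2,3\}$, let $\mathcal F_j$ be the set of forests on $[k]$ with exactly $j$ components $V_1,\dots,V_j$, such that $i\in V_i$ and $|V_i|\ge k/4$ for each $i$. The *value* of $F\in\mathcal F_2$ is the index of the component containing 3.

A *connector* for an edge $e=ij$, $i<j$, consists of a pair $\theta_e$ of ports, one in block $i$ and one in block $j$, and a string $S_e\in Z^s$.

A *gadget* is specified by a forest $F\in\mathcal F_2$, a connector for each edge of $F$, and an injection $\pi$ from $Z$ to the hooks. No port or bead may occur twice among the connectors. For each $e$, join the beads of $S_e$ end to end into a path between the two ports. This path has between $r$ and $2r$ interior vertices. Hang every remaining bead $z$ by its first vertex from the hook $\pi(z)$.

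A gadget is a forest with two components, at most $10Mr$ vertices, and maximum degree at most three. Its components have diameter $O(k(r+\log M))$. Its value is the value of $F$. Every pair at distance less than $r$ has one of the following types.

- **(N0)** Both vertices lie in the same component of the frame, or in the same bead.
- **(N1)** One lies in a bead of a connector. The other lies in another bead of that connector, or in the leg of one of its ports.
- **(N2)** One lies in a hanging bead. The other lies in the same leg of the rack, or in another bead hanging from that leg.

### 3.2 A probing game

We first study the connectors alone. A *configuration* is a forest on $[k]$ with a connector for each edge, where repeated ports and beads are now allowed. In the *random configuration*, $F$ is uniform on $\mathcal F_2$, and all ports and all entries of the strings are chosen independently and uniformly.

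A player tries to find the value of $F$ using three kinds of probes:

- a *bead probe* $z$ hits the connectors whose string contains $z$;
- a *port probe* $(z,p)$ hits those whose string contains $z$ and that have $p$ as a port;
- a *pair probe* $(z,z')$, with $z\ne z'$, hits those whose string contains both beads.

The answer lists the ports and strings of the connectors hit. A strategy is *admissible* if, whatever the answers, it makes at most $Ms/8$ bead probes and uses each bead in at most $M/200$ other probes.

**Lemma 3.1.** *There is an absolute constant $c_1>0$ such that every admissible strategy errs on the random configuration with probability at least $c_1$.*

*Proof.* We may assume that the strategy is deterministic. We construct a variable $\Lambda\ge0$ with $\mathbf E\Lambda^2=O(k)$ and $\mathbf E[\Lambda\mathbf 1_{\rm error}]=\Omega(\sqrt k)$, where the constants are absolute. The Cauchy–Schwarz inequality then proves the lemma.

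**Step 1: Weights.** Let $\tau$ be a transcript of the strategy. Call a port *light* in $\tau$ if it occurs in at most $|Z|/8$ port probes. There are at most $|Z|M/200$ port probes, so all but at most $M/25$ ports are light.

For a pair $\theta$ of ports, let $q_\tau(\theta)$ be the probability that a connector with these ports and a uniform string escapes all probes listed in $\tau$. If both ports are light, then
$$q_\tau(\theta)\ge2^{-s}=k^{-1/2}.\tag{2}$$
To see this, choose the string one entry at a time. Each entry must avoid at most $|Z|/8$ beads because of bead probes, and at most $2|Z|/8$ because of port probes. It must also avoid at most $sM/200\le|Z|/8$ beads that were paired with earlier entries. At least half of $Z$ remains.

Now let $\tau$ be the actual transcript. For $e\in F$, set $\Lambda_e=1/q_\tau(\theta_e)$ if the connector of $e$ is never hit and both of its ports are light. Otherwise set $\Lambda_e=0$.

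Let $\tau^e$ be the transcript on the configuration with $e$ deleted. It does not depend on the connector of $e$. By induction on the probes, this connector is never hit if and only if it escapes all probes in $\tau^e$, and in that case $\tau=\tau^e$. Averaging over $S_e$ alone therefore gives, for any function $g$,
$$\mathbf E_{S_e}[\Lambda_e\,g(\tau)]=\mathbf 1\{\text{both ports of $e$ are light in }\tau^e\}\,g(\tau^e).\tag{3}$$
For $e\ne f$, delete both edges and use the independence of $S_e$ and $S_f$. The same argument gives $\mathbf E[\Lambda_e\Lambda_f\mid F]\le1$. By (2) and (3), we also have $\mathbf E[\Lambda_e^2\mid F]\le\sqrt k$. Define
$$\Lambda=\sum_{e\in F:\ F-e\in\mathcal F_3}\Lambda_e .$$

**Step 2: The second moment.** Every edge in this sum lies on the path of $F$ from vertex 3 to $\{1,2\}$. Let $L$ be the number of edges of that path. Given its vertex set, the component containing 3 is a uniform labelled tree, on $j\le k$ vertices, say. The classical formula for the distance between two fixed vertices of such a tree [10] gives
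$$\mathbf P(L\ge h\mid j)=\prod_{i=2}^h\Big(1-\frac ij\Big)\le\exp\Big(-\frac{h(h+1)-2}{2k}\Big),\qquad 1\le h\le j.$$
Hence $\mathbf EL^2=O(k)$, and $\mathbf E\Lambda^2\le\mathbf EL^2+\sqrt k\,\mathbf EL=O(k)$.

**Step 3: The weighted error.** The pairs $(F,e)$ occurring in the definition of $\Lambda$ correspond bijectively to the pairs $(F',ij)$ with $F'\in\mathcal F_3$, $i\in V_3(F')$ and $j\notin V_3(F')$.

Fix $F'$ and its connectors. This fixes the transcript $\tau^e$ and its output $a\in\{1,2\}$, whichever edge $e=ij$ is added. The output is wrong for $F'+ij$ exactly when $j\in V_{3-a}$.

The blocks of each component of $F'$ contain at least $M/4-M/25\ge M/5$ light ports. Given $e$, each possible pair of ports has probability $(k/M)^2$. Summing (3) over $e$, the contribution of $F'$ is at least $(M/5)^2(k/M)^2$. Thus
$$\mathbf E[\Lambda\mathbf 1_{\rm error}]\ge\frac{|\mathcal F_3|}{|\mathcal F_2|}\cdot\frac{k^2}{25}.$$
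Stirling's formula gives $a^{a-2}/(a-1)!=\Theta(e^aa^{-3/2})$. So, by Cayley's formula, for $j\in\{2,3\}$,
$$|\mathcal F_j|=(k-j)!\sum_{\substack{a_1+\dots+a_j=k\\ a_i\ge k/4}}\ \prod_{i=1}^j\frac{a_i^{a_i-2}}{(a_i-1)!}=\Theta\big((k-j)!\,e^kk^{-3j/2}k^{j-1}\big).$$
Therefore $|\mathcal F_3|/|\mathcal F_2|=\Theta(k^{-3/2})$, and $\mathbf E[\Lambda\mathbf 1_{\rm error}]=\Omega(\sqrt k)$. ∎

### 3.3 From probes to queries

The purpose of the rack is to make it expensive to recognize that a bead belongs to no connector.

**Lemma 3.2.** *There is an absolute constant $c_2>0$ such that the following holds when $k^3\le c_2M$. Suppose that an algorithm makes at most $c_2M^2s$ queries, or that its queries involve at most $Ms/8$ vertices. Then, on some gadget, it returns the wrong value with probability at least $c_1/2$.*

*Proof.* The player draws a uniform injection $\pi$, independently of the configuration, and simulates the algorithm on the resulting gadget. A port or bead is repeated with probability at most
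$$2k^2\cdot\frac kM+\frac{(ks)^2}{2Ms}\le\frac{3k^3}M\le3c_2.$$
On that event the simulated answers may be arbitrary. To *expose* a bead means to make a bead probe on it. The player then knows either its entire connector or that it hangs from $\pi(z)$.

If the queries involve at most $Ms/8$ vertices, the player exposes every bead involved and can answer all queries. Lemma 3.1 then gives the claim.

Suppose instead that there are at most $Q=c_2M^2s$ queries. Queries within the frame or within one bead have known answers. Any other query involves one or two beads. Call it a *match* if one vertex lies in a bead $z$, and the other lies either in the leg containing $\pi(z)$ or in a bead $z'$ with $\pi(z')$ in that leg. The player treats each such query as follows.

(a) Expose any bead involved that has already occurred in $\lfloor M/200\rfloor$ queries.

(b) If the query is a match, expose the beads involved.

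(c) If no bead involved is exposed, make the pair probe when there are two beads. When there is one bead and the other vertex lies in the leg of a port, make the port probe.

A pair of type (N2) is a match, and is recognized after (b). For a pair of type (N1), the connector has been hit, either by a bead probe or in (c). In both cases the player knows the distance. In all other cases the answer is zero.

We next count the exposed beads. We may assume $M\ge200$, so rule (a) exposes at most $800Q/M$ beads.

For rule (b), fix a configuration without repetitions. Suppose that the current query involves a bead $z$ that is still unexposed after (a). Condition on the simulation so far and on $\pi(z')$ for all $z'\ne z$. The only information used about $\pi(z)$ is that the earlier queries involving $z$ were not matches. These queries exclude at most $M/200$ legs. Thus $\pi(z)$ is uniform on a set of at least
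$$2Ms-Ms-2s\cdot M/200=0.99Ms\tag{4}$$
hooks. At most $2s$ of them make the current query a match, so a match has conditional probability at most $3/M$. It exposes at most two beads. Altogether,
$$\mathbf E[\text{number of exposed beads}]\le806\,Q/M.\tag{5}$$

Let the player give up rather than expose more than $Ms/8$ beads. This strategy is admissible. By (5) and Markov's inequality, the probability that there is no repetition and the player gives up is at most $6448c_2$. By Lemma 3.1, with probability at least $c_1-6451c_2$ there is no repetition and the algorithm errs. Take $c_2=c_1/13000$. ∎

### 3.4 Proof of Theorem 2.1(i)

Set
$$J=\Big\lceil\frac{40}{1-\delta}\Big\rceil,\qquad s=\min\Big\{r,\Big\lfloor\tfrac14\log_4\frac Dr\Big\rfloor\Big\},$$
and let $M$ be the largest multiple of $k=4^s$ that is at most $n/(200Jr)$. Since $k\le(D/r)^{1/4}$ and $\log n\le(D/r)^{1/2}$, we have
$$s=\Theta(\lambda),\qquad M=\Theta(n/r),\qquad k^3=o(M),\qquad k(r+\log n)=o(D).$$

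Given a gadget, take $J$ identical copies. Write $u_i^1,u_i^2,u_i^3$ for the roots of blocks 1, 2 and 3 in copy $i$. Join $u_i^1$ to $u_i^2$ by a path with $\lceil8D/J\rceil$ new vertices, called a *detour*. For $i<J$, join $u_i^3$ to $u_{i+1}^2$ by an edge.

At most $0.45n+J$ vertices have been used. Arrange the others in two balanced binary trees with at least $n/4$ vertices each, and attach their roots to $u_1^2$ and $u_J^3$. The result is a tree $T$ on $n$ vertices with maximum degree three.

If the gadget has value 1, every path between the two binary trees traverses all $J$ detours. Hence
$$\operatorname{diam}(T)\ge\ell_{\rm typ}(T)\ge2\cdot\tfrac1{16}\cdot8D=D.$$
If it has value 2, each detour leads to a gadget component with no other attachment. A path then meets at most two detours, and
$$\ell_{\rm typ}(T)\le\operatorname{diam}(T)\le16D/J+o(D)<(1-\delta)D.$$

A path of length less than $r$ can neither cross a connector nor join a bead to the root of a block. So each query to $T$ can be answered with at most one query to the gadget, on the corresponding vertices.

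A test for either hypothesis with error at most $2/5$ therefore computes the value of every gadget with the same error. A constant number of repetitions brings the error below $c_1/2$. By Lemma 3.2, the test makes $\Omega(M^2s)$ queries and involves $\Omega(Ms)$ vertices. ∎

## 4 The upper bound

The test uses the path-count statistic of [1]. We evaluate it between points of a sparse net, which is grown outward from a random root.

### 4.1 Path membership from short distances

Let $\rho=r/80$ and $t=\lfloor\rho/K\rfloor$. By (1), $\rho\ge2.5K$ and $t=\Theta(r)$. Define
$$\hat d(u,v)=-\gamma^{-1}\log\max\big\{|\widehat\Sigma_{uv}|,\,e^{-20\gamma\rho}\big\}.$$
As a function of $\widehat\Sigma_{uv}$, this is Lipschitz with constant $e^{\gamma r/4}/\gamma$. So (1) gives
$$\big|\hat d(u,v)-\min\{d(u,v),20\rho\}\big|\le\eta e^{\gamma r/4}/\gamma\le2\sqrt\eta/\gamma\le0.1.\tag{6}$$

**Lemma 4.1.** *If $d(u,v)\le10\rho$, then $x\in\overline{uv}$ if and only if $\hat d(u,x)+\hat d(x,v)-\hat d(u,v)<1$. Moreover, if $d(y_{i-1},y_i)\le5\rho$ for $1\le i\le j$, then the values of $\hat d$ on $\{x,y_0,\dots,y_j\}$ determine whether $x\in\overline{y_0y_j}$.*

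*Proof.* With $\min\{d,20\rho\}$ in place of $\hat d$, the expression in the first claim is zero when $x\in\overline{uv}$ and at least two otherwise. Now apply (6).

For the second claim, assume $x\notin\{y_0,y_j\}$. Use the first claim to find all $i$ with $x\in\overline{y_{i-1}y_i}$. If there are none, then $x\notin\overline{y_0y_j}$. Otherwise let $a$ and $b$ be the first and last such indices. The vertices $y_0$ and $y_{a-1}$ lie in one component of $T-x$, and so do $y_b$ and $y_j$. Thus $x\in\overline{y_0y_j}$ if and only if $x\in\overline{y_{a-1}y_b}$. Both $y_{a-1}$ and $y_b$ are within $5\rho$ of $x$, so the first claim decides this. ∎

### 4.2 The testing procedure

Let $\beta=\delta/20$ and $N=\lceil9n\log n/(\beta^2D)\rceil$, so that $N=O(n/r)$. Draw uniform vertices $o,W_1,\dots,W_N$ and uniform marks $\xi_x\in[0,1]$ for $x\in V$, all independently. Define
$$\hat\ell(u,v)=\frac nN\big|\{i:W_i\in\overline{uv}\}\big|,\qquad p(y)=\min\Big\{1,\frac2t\log\frac{D+\hat\ell(o,y)}r\Big\}.$$

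**Growing the net.** Start with $Y=\{o\}$. While some $y\in Y$ is unprocessed, process it as follows.

1. Query $y$ against every $W_i$, and compute $p(y)$.
2. Query $y$ against every $x$ with $\xi_x\le p(y)$.
3. *Examine*, in turn, each such $x$ that has $\hat d(x,y)\le4\rho$ and has not been examined before. To do so, query $x$ against the current set $Y$. If $\hat d(x,y')>\rho$ for all $y'\in Y$, add $x$ to $Y$ with parent $y$.

Parent links have length at most $5\rho$. By Lemma 4.1, $p(y)$ can therefore be computed in the first step, and $\hat\ell$ is known on $Y\times Y$ at the end.

Call $v$ *covered* if $\hat d(v,y)\le4\rho$ for some $y\in Y$, and let $y(v)$ be the first such point. Set $f(u,v)=\hat\ell(y(u),y(v))$ if both vertices are covered, and $f(u,v)=0$ otherwise.

**Decision rule.** Accept $H_{\rm diam}$ if and only if $\max_{y,y'\in Y}\hat\ell(y,y')>(1-\delta/2)D$. Accept $H_{\rm typ}$ if and only if the average of $f$ over $N$ fresh uniform pairs exceeds $(1-\delta/2)D$. In either test, stop early and accept if the number of queries reaches $Cn^2\lambda/r^2$, where $C$ is a large constant.

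### 4.3 Proof of Theorem 2.1(ii)

We analyze the procedure without early stopping, and then bound the probability of stopping under the alternative. By Bernstein's inequality and a union bound, with probability at least $1-2/n$,
$$|\hat\ell(u,v)-\ell(u,v)|\le\beta\,(D+\ell(u,v))\quad\text{for all }u,v.\tag{7}$$
Fix $W_1,\dots,W_N$ satisfying (7). Moving an endpoint by distance $5\rho$ changes $\ell$ by at most $5\rho=o(D)$. Consequently,
$$|f(u,v)-\ell(u,v)|\le2\beta\,(D+\ell(u,v))\quad\text{for covered }u,v.\tag{8}$$
For the same reason, $d(v,y)\le5\rho$ implies
$$p_-(v)\le p(y)\le p_+(v),\qquad\text{where }\ p_\pm(v)=\min\Big\{1,\frac2t\log\frac{2^{\pm1}(D+\ell(o,v))}r\Big\}.\tag{9}$$

**Step 1: Coverage.** Fix $o$ and $v$. Starting at $o$, cut $\overline{ov}$ into intervals $I_1,I_2,\dots$ of $t$ vertices and a shorter remainder. The probability that no $x\in I_{i+1}$ has $\xi_x\le p_-(x)$ is at most $(2r/(D+it))^2$. The sum of these bounds over $i\ge1$ is at most $4r^2/(tD)=o(1)$.

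Suppose that each of $I_2,I_3,\dots$ contains such an $x$. We claim that every interval has a vertex within $\rho+0.1$ of $Y$. This holds for $I_1$. If it holds for $I_i$ with the net point $y$, then all of $I_{i+1}$ is within $3\rho+0.1$ of $y$. By (6) and (9), some vertex of $I_{i+1}$ is examined. Every examined vertex is within $\rho+0.1$ of $Y$, which proves the claim.

It follows that $v$ is within $3\rho+0.1$ of $Y$. Thus each vertex is covered with probability $1-o(1)$, uniformly in $v$.

**Step 2: Behavior under the hypotheses.** Under $H_{\rm diam}$, both ends of a fixed longest path are covered with probability $1-o(1)$. By (8), the statistic is then at least $(1-4\beta)D$, and the test accepts.

Under $H_{\rm typ}$, apply Step 1 and Markov's inequality. With probability $1-o(1)$, pairs with an uncovered vertex contribute at most $\beta\ell_{\rm typ}$ to $\ell_{\rm typ}$. The mean $\mu$ of $f$ over all pairs then satisfies
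$$\mu\ge(1-3\beta)\ell_{\rm typ}-2\beta D\ge(1-\delta/4)D.$$
Since $0\le f\le n$, the empirical average has variance at most $n\mu/N=O(\mu D/\log n)$. By Chebyshev's inequality, the test accepts with probability $1-o(1)$. Early stopping can only increase the probability of acceptance.

**Step 3: Behavior under the alternatives.** If $\operatorname{diam}(T)<(1-\delta)D$, then (7) bounds the diameter statistic by $(1-\delta+2\beta)D$, and the test rejects. If $\ell_{\rm typ}<(1-\delta)D$, then (8) gives $\mu\le(1-4\delta/5)D$. The typical-distance test then rejects with probability $1-o(1)$, again by Chebyshev's inequality.

**Step 4: The number of queries.** Let $P=\sum_vp_+(v)$. Under either alternative $\ell_{\rm typ}\le D$. Since $o$ is uniform, Jensen's inequality gives
$$\mathbf EP\le n\min\Big\{1,\frac2t\log\frac{4D}r\Big\}=O(n\lambda/r).$$
The balls of radius $\rho/3$ around points of $Y$ are disjoint, and each has at least $\rho/(3K)$ vertices. Together with (9), this gives
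$$|Y|=O(n/r),\qquad\sum_{y\in Y}p(y)=O(P/r).$$

For every $y\in V$, the number $p(y)$ is independent of the marks, and $np(y)\ge n/r\ge\log^2n$. By Chernoff's bound, with probability $1-o(1)$ we have $|\{x:\xi_x\le p(y)\}|\le2np(y)$ for all $y\in V$.

By (9), an examined vertex $x$ has $\xi_x\le p_+(x)$. So the number $A$ of examined vertices satisfies $\mathbf EA\le\mathbf EP$. On the event above, the total number of queries is at most
$$3N|Y|+2n\sum_{y\in Y}p(y)+A|Y|=O\Big(\frac nr(N+P+A)\Big).$$
By Markov's inequality, for large $C$ the procedure stops early with probability at most $1/10+o(1)$. ∎

## 5 Recovering the tree

*Proof of Theorem 2.2.* For the upper bound, grow the net with $p\equiv1$ and without the $W_i$. This queries all pairs in $V\times Y$, at cost $O(n^2/r)$. By induction along paths from $o$, every vertex is examined and hence covered.

For any $u,v$, the single further query $(u,v)$ now decides whether $u\in\overline{ov}$. Indeed, apply Lemma 4.1 to the chain of parent links from $o$ to $y(v)$, followed by $v$. Wang and Honorio [11, Theorem 1] show that a rooted tree of maximum degree $\Delta$ can be recovered with an expected $O(\Delta n\log^2n)$ such ancestor queries; see also [8]. This is $O(n^2/r)$, and Markov's inequality gives a worst-case bound of the same order.

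For the lower bound, take a rack alone, with $s=r$ and $M=\lfloor n/(6r)\rfloor$. Hang all $Mr$ beads by a uniform injection, and attach a path at the root to reach $n$ vertices. Apply rules (a) and (b) from the proof of Lemma 3.2 to an algorithm making at most $M^2r/10^4$ queries. By (5), some bead remains unexposed with probability at least $0.9$. By (4), its hook is conditionally uniform among at least $0.99Mr$ possibilities. The algorithm therefore succeeds with probability at most $0.1+o(1)$. ∎

## 6 Covariances estimated from data

### 6.1 Proof of Corollary 2.3

For the upper bound in (i), sample each queried pair once and store its empirical covariance. By Bernstein's inequality, this gives an $m^{-1/3}$-oracle with probability $1-o(1)$. Its range is $\Theta(\log n)$. Now apply the test of Section 4, whose error is at most $1/10+o(1)$.

For the lower bounds, take $\eta=1/(mn^4)$. Again $r$ and $\lambda$ are of order $\log n$. Consider the trees of Section 3.4, and let $\Sigma'$ be the matrix returned by the oracle of Section 3. The matrix $\Sigma^{-1}$ has at most four nonzero entries in each row, all bounded in terms of $\gamma$. Hence the least eigenvalue of $\Sigma$ is bounded away from zero.

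Since $\|\Sigma-\Sigma'\|_F\le n\eta$, the matrix $\Sigma'$ is positive definite. By Pinsker's inequality, $N(0,\Sigma)$ and $N(0,\Sigma')$ have total variation distance $O(n\eta)$. We may assume that a test uses at most $mn^2$ independent vectors. Its error is then at most $1/3+o(1)$ when the data come from $N(0,\Sigma')$.

Such data can be simulated from the oracle. In (i), each query needs one entry of $\Sigma'$. In (ii), draw the observations of each requested variable from their conditional law given those already read. This uses only the entries of $\Sigma'$ among the variables read. Both claims follow from Section 3.4, which allows error $2/5$. ∎

### 6.2 A recovery procedure for a single sample

Let $x_v\in\mathbf R^m$ hold the observations of variable $v$, so that $\widehat\Sigma_{uv}=\langle x_u,x_v\rangle/m$. As in the Bartlett decomposition of a Wishart matrix, a few columns of $\widehat\Sigma$ contain exact samples from a conditional model. We extract them and apply the spanning tree method of Chow and Liu [2].

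Set $h=\lceil C\log n\rceil\le m$ and $\kappa=e^{-\gamma K}\sqrt{1-e^{-2\gamma}}$.

1. Start with $S=\{1\}$, and query the column of each vertex when it enters $S$. While $|S|<h$, find $a\in S$ and $v\notin S$ maximizing $|\widehat\Sigma_{av}|$. Output the edge $av$ and add $v$ to $S$.
2. For $a\in S$, let $P_a$ be the orthogonal projection onto $\operatorname{span}\{x_b:b\in S\}\cap x_a^\perp$. For $v,w\notin S$, let $c_a(v,w)$ be the absolute cosine of the angle between $P_ax_v$ and $P_ax_w$.
3. For each $v\notin S$ with $\max_{a\in S}|\widehat\Sigma_{av}|\ge\kappa/2$, let $a$ attain the maximum. Let $B$ be the component of $v$ in the graph on $V\setminus S$ formed by the pairs with $c_a\ge\kappa/2$. Output a maximum spanning tree of $B$ for the weights $c_a$. Also output the edge $aw$, where $w\in B$ maximizes $|\widehat\Sigma_{aw}|$.

Only the first step makes queries, at most $hn$ of them, because
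$$\tfrac1m\langle P_ax_v,P_ax_w\rangle=\widehat\Sigma_{vS}\widehat\Sigma_{SS}^{-1}\widehat\Sigma_{Sw}-\widehat\Sigma_{va}\widehat\Sigma_{aw}/\widehat\Sigma_{aa}.$$

### 6.3 Proof of Theorem 2.4

Let $\varepsilon=\kappa(1-e^{-\gamma})/10$. For large $C$, the event $\mathcal E=\{\max_{u,v}|\widehat\Sigma_{uv}-\Sigma_{uv}|\le\varepsilon\}$ has probability $1-o(1)$.

**Step 1: The set $S$.** Suppose $a\in S$ and $v\notin S$ are not adjacent. Their path contains an edge leaving $S$, whose absolute correlation exceeds $|\Sigma_{av}|$ by at least $10\varepsilon$. So on $\mathcal E$ the first step selects only edges of $T$. Let $S^*$ be the set obtained when the maximization is restricted to edges of $T$. Then $S^*$ is always connected, and $S=S^*$ on $\mathcal E$.

**Step 2: The projected vectors.** In this step we do not condition on $\mathcal E$. Fix a connected set $U$ of size $h$, and condition on $(x_b)_{b\in U}$. Each component $B$ of $T-U$ is attached to a single vertex $a\in U$.

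Consider the $m\times|B|$ matrix with columns $x_v-\Sigma_{av}x_a$, $v\in B$. By the Markov property, its rows are independent $N(0,\Sigma^B)$ vectors, where $\Sigma^B$ is the covariance of the variables in $B$ given variable $a$. The matrices of different components are independent.

Express the columns in an orthonormal basis that starts with $x_a/\|x_a\|$ and continues with a basis of the range of $P_a$, defined using $U$. The rows remain independent with the same law.

The event $\{S^*=U\}$ depends only on the empirical covariances of edges inside or leaving $U$. It therefore involves only the first row of each of these matrices. Also $P_ax_a=0$. So, given $S^*=U$, the vectors $(P_ax_v)_{v\in B}$ form $h-1$ independent observations from $N(0,\Sigma^B)$, independent of all $x_w$ with $w\notin B$.

Gaussian concentration and a union bound now show that, for large $C$, the following holds with probability $1-o(1)$ for every component $B$ and its attachment vertex $a$:

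- for $v,w\in B$, the cosine $c_a(v,w)$ is within $\varepsilon$ of the absolute correlation of $v$ and $w$ under $\Sigma^B$;
- for $v\in B$ and $w\notin B\cup U$, we have $c_a(v,w)\le\varepsilon$.

**Step 3: Correctness.** Assume both $\mathcal E$ and the conclusion of Step 2 for $U=S$. The law $N(0,\Sigma^B)$ is Markov on the tree $B$, so its correlations multiply along paths. For an edge $vw$ of $B$ with $v$ closer to $a$, the absolute correlation under this law is
$$|\Sigma_{vw}|\sqrt{\frac{1-\Sigma_{av}^2}{1-\Sigma_{av}^2\Sigma_{vw}^2}}\in[\kappa,e^{-\gamma}].$$
Hence $B$ is a component of the graph $\{c_a\ge\kappa/2\}$. Moreover, every nonadjacent pair in $B$ has smaller weight $c_a$ than each edge on its path. The maximum spanning tree of $B$ is therefore the true subtree.

If $v$ passes the threshold in the third step of the procedure, its absolute correlation with its attachment vertex is at least $0.4\kappa$. This exceeds its absolute correlation with any other vertex of $S$ by at least $4\varepsilon$. So the procedure chooses the correct $a$.

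Finally, the neighbor of $a$ in $B$ passes the threshold, and it maximizes $|\widehat\Sigma_{aw}|$ over $w\in B$. Every component is thus found and correctly attached. ∎
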